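# A short proof of the error bound for regularized calibrated estimation in sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the augmented inverse probability weighted estimator that Tan (2022) proposed for bounding a mean potential outcome under the marginal sensitivity model. It is built from three Lasso fits, the later ones using the output of the earlier ones. The main theorem of that paper places the estimator within a multiple of $s\log(p)/n$ of an average of independent variables, even if all three working models are wrong. We give a short, self-contained proof under the same assumptions and the same thresholds for the tuning parameters. All three fits are handled by one elementary lemma, which needs no smoothness and lets the loss depend on the data in any manner. The failure probability is also lowered from $14\epsilon$ to $6\epsilon$.

**Key words and phrases.** Calibrated estimation; Compatibility condition; Estimated weights; Lasso; Marginal sensitivity model; Quantile regression.

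## 1 Introduction

An observational study can seldom rule out unmeasured confounding, so it is useful to know how far such confounding could move a treatment effect. The marginal sensitivity model (Tan 2006) limits its influence on the odds of treatment to a factor $\Lambda$. Dorn & Guo (2023) found the resulting sharp bounds, and Dorn et al. (2021) found doubly robust estimating functions for them. These functions involve a propensity score, an outcome quantile and an outcome mean.

For high-dimensional covariates, Tan (2022) fits the three nuisance functions in sequence by the Lasso. The first fit supplies weights for the other two, and the second supplies the response for the third. The main result, Theorem S4, bounds the error made in replacing all three fits by their population targets. It is the basis of the doubly robust confidence intervals in that paper. Its proof uses a different argument for each fit.

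(i) The rate for the propensity score is imported from Tan (2020a), where it is derived through a symmetrized Bregman divergence.

(ii) The rate for the quantile regression takes six lemmas and a corollary. An expanded basic inequality is solved by cases, first locally and then globally.

(iii) The rate for the mean regression takes six more lemmas, several of which rest on Tan (2020b). Another quadratic inequality is derived and inverted.

We replace these arguments by three uses of one lemma. Fix a radius $r$ in advance. On the $L_1$ sphere of radius $r$ about the target, the penalty and the curvature of the loss together contribute at least a fixed multiple of $\lambda r$, where $\lambda$ is the tuning parameter. It therefore suffices to bound all the errors by a single number smaller than this. Estimated weights and responses cost a multiple of $s\lambda^2$, where $s$ is the sparsity, and this is paid for by taking $r$ to be a large enough multiple of $s\lambda$. No inequality has to be solved for the estimation error.

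There are two further savings. First, the lemma bounds the change in the loss that is actually minimized, with its estimated weights. For the quantile fit, that change is exactly the nonsmooth term of the final expansion, so this term needs no separate analysis. Second, all probability bounds come from exponential moments, and no concentration theorem for suprema is needed. Our only external tools are Hoeffding's inequality, symmetrization and contraction. No result of Tan (2020a, 2020b, 2022) is assumed, and the rates in (i)–(iii) are proved along the way.

**Related works.** The closest works are Tan (2020b, 2022). From them we keep the Cauchy–Schwarz treatment of estimated weights, the comparison of residual-weighted Gram matrices with ordinary ones, and the form of the final expansion. Other analyses of Lasso fits with estimated weights or responses include Smucler et al. (2019), Bradic et al. (2021) and Ghosh & Tan (2022).

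Our deterministic lemma is a variant of a familiar convexity argument. Localization to an $L_1$ ball appears in van de Geer (2008) and Bühlmann & van de Geer (2011, Chapter 6), and Tan (2022) uses it within (ii). Curvature up to a tolerance appears in Negahban et al. (2012), and lower bounds for the penalty on a sphere appear in Lecué & Mendelson (2018). See also Chetverikov & Sørensen (2021). Our contribution is a form of the argument that covers the whole sequence of dependent fits at Tan's thresholds. The transfer of compatibility to the sample follows van de Geer & Bühlmann (2009), and the use of contraction inside an exponential moment follows Belloni & Chernozhukov (2011).

## 2 Setup and estimators

The data are $n$ independent copies of $(Y,T,X)$, comprising an outcome, a treatment in $\{0,1\}$ and covariates. We write $\tilde E$ for the sample average. The regressor vectors $f=f(X)\in\mathbb R^{1+p}$ and $h=h(X)\in\mathbb R^{1+m}$ have $f_0=h_0=1$. Fix $\Lambda\ge1$, and put $L=\Lambda-\Lambda^{-1}$, $\tau=\Lambda/(\Lambda+1)$ and
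$$
\rho(y,q)=\tau(y-q)_++(1-\tau)(q-y)_+,\qquad Z(\beta)=Y+L\rho(Y,h^\top\beta).
$$
The function $\rho$ is convex and 1-Lipschitz in $q$. With the logistic propensity score $(1+e^{-f^\top\gamma})^{-1}$, Tan's estimator of the upper bound can be written as
$$
\hat\mu^{1+}(\gamma,\alpha,\beta)=\tilde E\big[TY+(1-T)f^\top\alpha+Te^{-f^\top\gamma}\{Z(\beta)-f^\top\alpha\}\big].\tag{1}
$$

For $0<\epsilon<1$, let $p^\dagger=1+\max(p,m)$ and $\lambda_0=\{\log(p^\dagger/\epsilon)/n\}^{1/2}$. The estimators $\hat\gamma,\hat\beta,\hat\alpha$ minimize, in this order,
$$
\begin{aligned}
&\ell_0(\gamma)+A_0\lambda_0\|\gamma_{1:p}\|_1, &\ell_0(\gamma)&=\tilde E\{Te^{-f^\top\gamma}+(1-T)f^\top\gamma\},\\
&\ell_1(\beta)+A_1\lambda_0\|\beta_{1:m}\|_1, &\ell_1(\beta)&=\tilde E\{Te^{-f^\top\hat\gamma}\rho(Y,h^\top\beta)\},\\
&\ell_2(\alpha)+A_2\lambda_0\|\alpha_{1:p}\|_1, &\ell_2(\alpha)&=\tilde E[Te^{-f^\top\hat\gamma}\{Z(\hat\beta)-f^\top\alpha\}^2]/2.
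\end{aligned}
$$
The intercepts are not penalized, and any minimizers may be chosen. The targets $\bar\gamma,\bar\beta,\bar\alpha$ minimize the three unpenalized losses with $(\tilde E,\hat\gamma,\hat\beta)$ replaced by $(E,\bar\gamma,\bar\beta)$. No working model is assumed correct. The sets $S_{\bar\gamma},S_{\bar\beta},S_{\bar\alpha}$ are the supports of the targets with the index 0 added.

Define the target weight, the target residual and the increment of the check loss by
$$
w=Te^{-f^\top\bar\gamma},\qquad R=Z(\bar\beta)-f^\top\bar\alpha,\qquad d_b=\rho\{Y,h^\top(\bar\beta+b)\}-\rho(Y,h^\top\bar\beta).
$$
For a variable $g$ and a random vector $z$, let
$$
\|g\|_w^2=\tilde E(wg^2),\qquad Q_z(b)=b^\top E(wzz^\top)b .
$$
Thus $\|z^\top b\|_w^2$ is the sample version of $Q_z(b)$. For $\nu>0$ and $\xi>1$, we call a nonnegative quadratic form $Q$ *$(S,\nu,\xi)$-compatible* if
$$
\nu^2\|b_S\|_1^2\le|S|\,Q(b)\quad\text{whenever}\quad\|b\|_1\le(\xi+1)\|b_S\|_1 .
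$$

## 3 High-dimensional analysis

The following are Assumptions S1–S3 of Tan (2022) in the present notation. The derived constants that they mention are listed directly afterwards.

**Assumption 1** (propensity score).

- (i) $\|f\|_\infty\le C_0$ almost surely, with $C_0\ge1$.
- (ii) $f^\top\bar\gamma\ge B_0$ almost surely, so that $0\le w\le W:=e^{-B_0}$.
- (iii) $Q_f$ is $(S_{\bar\gamma},\nu_0,\xi_0)$-compatible.
- (iv) $|S_{\bar\gamma}|\lambda_0\le\varrho_0$, where $\varrho_0$ is small enough in terms of $(A_0,B_0,C_0,\xi_0,\nu_0)$.

**Assumption 2** (quantile regression).

- (i) $\|h\|_\infty\le C_1$ almost surely, with $C_1\ge1$.
- (ii) For some $\kappa_1,\zeta_1>0$, $E(wd_b)\ge\kappa_1Q_h(b)$ whenever $\|b\|_1\le\zeta_1$.
- (iii) $Q_h$ is $(S_{\bar\beta},\nu_1,\xi_1)$-compatible.
- (iv) $|S_{\bar\beta}|\lambda_0\le\varrho_1$, where $\kappa_1^{-1}A_{11}\{M_{01}\varrho_0/\eta_1^2+(\xi_1+1)^2\varrho_1/\nu_1^2\}\le\zeta_1$.

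**Assumption 3** (mean regression).

- (i) For some $D_0,D_1>0$, $D_0^2E(e^{R^2/D_0^2}-1\mid T=1,X)\le D_1^2$.
- (ii) $Q_f$ is $(S_{\bar\alpha},\nu_2,\xi_2)$-compatible.
- (iii) $(\xi_2+1)^2\nu_2^{-2}C_{02}|S_{\bar\alpha}|\lambda_0\le\varrho_2<1$.

With $D=(D_0^2+D_1^2)^{1/2}$ and $K=e^{C_0M_0\varrho_0}$, the derived constants are
$$
\begin{gathered}
C_{01}=\sqrt2(W+1)C_0,\quad C_{02}=4WC_0^2,\quad C_{11}=8WC_1,\quad C_{12}=4WC_1^2,\quad C_{21}=\sqrt8\,WC_0D,\\
M_{01}=K^2M_0,\qquad M_{02}=(M_{01}C_{12}\varrho_0)^{1/2},\qquad A_{11}=A_1-C_{11}-M_{02}.
\end{gathered}
$$
Here $M_0$ is the constant in the rate for $\hat\gamma$. Tan (2022) leaves $\varrho_0$ and $M_0$ unspecified, and we take
$$
\varrho_0\le\frac{\nu_0^2}{\max\{2(\xi_0+1)^2C_{02},\ 3(\xi_0+1)A_0C_0\}},\qquad M_0=\frac{18(\xi_0+1)A_0^2}{\nu_0^2}.\tag{2}
$$
Tan's conditions on the tuning constants say precisely that the following numbers are positive:
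$$
\eta_0=\frac{\xi_0-1}{\xi_0+1}A_0-C_{01},\quad
\eta_1=\frac{\xi_1-1}{\xi_1+1}A_1-C_{11}-M_{02},\quad
\eta_2=\frac{\xi_2-1}{\xi_2+1}A_2-C_{21}.\tag{3}
$$
In Assumption 2(iv) we have substituted the values $\xi_{11}=\eta_1/A_{11}$ and $\xi_{12}=(\xi_1+1)A_{11}$ of two auxiliary constants in the original.

**Theorem 1** (Tan 2022, Theorem S4, with $6\epsilon$ in place of $14\epsilon$). *Under Assumptions 1–3, let $\lambda_0\le1$ and $\eta_0,\eta_1,\eta_2>0$. With probability at least $1-6\epsilon$,*
$$
\big|\hat\mu^{1+}(\hat\gamma,\hat\alpha,\hat\beta)-\hat\mu^{1+}(\bar\gamma,\bar\alpha,\bar\beta)\big|
\le\big(M_{31}|S_{\bar\gamma}|+M_{32}|S_{\bar\beta}|+M_{33}|S_{\bar\alpha}|\big)\lambda_0^2 .\tag{4}
$$
*Apart from $\Lambda$ and $(B_0,C_0,D_0,D_1,\varrho_0)$, the constants $M_{31}$, $M_{32}$ and $M_{33}$ are determined by $(M_0,M_1,M_2)$, $(M_1,M_2)$ and $M_2$ respectively. Here $M_1$ and $M_2$ are the constants in the rates (16) and (17) for $\hat\beta$ and $\hat\alpha$.*

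We add two comments. First, let $s$ be the sum of the three support sizes. With the constants held fixed, (4) makes the difference $o_p(n^{-1/2})$ when $s\log p^\dagger=o(n^{1/2})$. This is the expansion on which the Wald intervals rest.

Second, nothing is lost by the particular choice (2), which serves only to prove the rate (13) for $\hat\gamma$. Suppose (13) holds with probability at least $1-4\epsilon$ for some other pair $(\varrho_0,M_0)$, as in Tan's Theorem S1. The remainder of our proof applies verbatim to that pair and gives (4) with probability at least $1-10\epsilon$.

## 4 Technical details

### 4.1 A probability lemma

We use three standard inequalities. Below, $\sigma_1,\dots,\sigma_n$ are independent symmetric signs, independent of the observations $O_1,\dots,O_n$, and $\Phi:[0,\infty)\to[0,\infty)$ is convex and increasing.

- *Hoeffding (1963).* If $EV=0$ and $|V|\le c$, then $Ee^{tV}\le e^{t^2c^2/2}$ for all real $t$, and $P(|\tilde EV|>x)\le2e^{-nx^2/(2c^2)}$ for $x>0$.
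- *Symmetrization* (van der Vaart & Wellner 1996, Lemma 2.3.1). For a countable class of integrable functions $g$,
$$E\Phi\{\sup\nolimits_g|(\tilde E-E)g|\}\le E\Phi\{2\sup\nolimits_g|n^{-1}\textstyle\sum_i\sigma_ig(O_i)|\}.$$
- *Contraction* (Ledoux & Talagrand 1991, Theorem 4.12). If each $\phi_i$ is 1-Lipschitz with $\phi_i(0)=0$, and $a$ ranges over a bounded subset of $\mathbb R^n$, then
$$E\Phi\{\sup\nolimits_a|\textstyle\sum_i\sigma_i\phi_i(a_i)|\}\le E\Phi\{2\sup\nolimits_a|\sum_i\sigma_ia_i|\}.$$

Since $c(e^{x/c}-1)$ is nonincreasing in $c>0$ for $x\ge0$, Assumption 3(i) gives
$$
E(R^2/D^2\mid T=1,X)\le E(e^{R^2/D^2}-1\mid T=1,X)\le1 .\tag{5}
$$

**Lemma 1.** *Let Assumptions 1(i)–(ii), 2(i) and 3(i) hold, let $\lambda_0\le1$, and fix $r>0$. With probability at least $1-6\epsilon$,*
$$
\|\tilde E\{(1-T-w)f\}\|_\infty\le C_{01}\lambda_0,\qquad\|\tilde E(wRf)\|_\infty\le C_{21}\lambda_0,\tag{6}
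$$
$$
\big|\,\|z^\top b\|_w^2-Q_z(b)\big|\le C\lambda_0\|b\|_1^2\quad\text{for all }b,\tag{7}
$$
$$
\sup_{\|b\|_1\le r}|(\tilde E-E)(wd_b)|\le C_{11}\lambda_0r,\tag{8}
$$
*where (7) holds for each of $(z,C)=(f,C_{02})$, $(h,C_{12})$ and $(Rf/D,C_{02})$.*

**Proof.** Both vectors in (6) have mean zero, by the first-order conditions for $\bar\gamma$ and $\bar\alpha$. Since $|(1-T-w)f_j|\le(W+1)C_0$, Hoeffding's inequality and a union bound show that the first part of (6) fails with probability at most $2\epsilon$.

Let $\psi(x)=e^{|x|}-1-|x|$. The exponential series gives $e^{tx}\le1+tx+t^2\psi(x)$ for $|t|\le1$. Hence $E\psi(V)\le1$ implies $Ee^{t(V-EV)}\le e^{t^2}$ for such $t$. Markov's inequality with $t=\pm\lambda_0$ then gives
$$
P\{|(\tilde E-E)V|>(k+1)\lambda_0\}\le2e^{-kn\lambda_0^2}=2(\epsilon/p^\dagger)^k,\qquad k=1,2.\tag{9}
$$
We have $\psi(1)<1$ and $\psi(x)\le\min(e^{|x|},e^{x^2})-1$. By (5), therefore, (9) applies whenever $|V|$ is bounded by $1$, by $T|R|/D$ or by $TR^2/D^2$.

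Taking $k=1$ and $V=wRf_j/(WC_0D)$ shows that the second part of (6) fails with probability at most $2\epsilon$. Now take $k=2$ and $V=4wz_jz_l/C$. For each $z$, all entries of $(\tilde E-E)(wzz^\top)$ are at most $C\lambda_0$ in absolute value, except with probability $2\epsilon^2$. This gives (7).

Let $U$ be the supremum in (8), which by continuity may be taken over a countable set. Symmetrize, and then contract conditionally on the data with $a_i=w_ih^\top(X_i)b$. This is allowed because the $i$th value of $wd_b$ is a 1-Lipschitz function of $a_i$ that vanishes at 0. For $t>0$ we obtain
$$
Ee^{tU}\le E\exp\Big\{4tr\max_j\Big|\frac1n\sum_i\sigma_iw_ih_j(X_i)\Big|\Big\}\le2p^\dagger\exp\{8(trWC_1)^2/n\}.
$$
The last step sums Hoeffding's moment bound over $j$ and both signs. With $t=n\lambda_0/(2rWC_1)$, Markov's inequality shows that (8) fails with probability at most $2p^\dagger e^{-2n\lambda_0^2}\le2\epsilon^2$.

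The failure probabilities total $4\epsilon+8\epsilon^2$. This is at most $6\epsilon$ if $\epsilon\le1/4$, and for larger $\epsilon$ there is nothing to prove. $\square$

### 4.2 An analytical lemma

The next lemma is deterministic, so its loss may depend on the data and on earlier fits in any way.

**Lemma 2.** *Let $\ell$ be a convex function on $\mathbb R^{1+k}$, let $\bar\theta$ vanish outside a set $S\ni0$, and let $Q$ be $(S,\nu,\xi)$-compatible. Suppose that $\lambda,\kappa>0$, that $r\ge(\xi+1)|S|\lambda/(2\kappa\nu^2)$, and that*
$$
\ell(\bar\theta+b)-\ell(\bar\theta)>\kappa Q(b)-\frac{\xi-1}{\xi+1}\lambda r\qquad\text{whenever }\|b\|_1\le r.\tag{10}
$$
*Then $\ell(\theta)+\lambda\|\theta_{1:k}\|_1$ attains its minimum, and every minimizer $\hat\theta$ satisfies*
$$
\|\hat\theta-\bar\theta\|_1\le r,\qquad Q(\hat\theta-\bar\theta)\le2\lambda r/\kappa,\qquad|\ell(\hat\theta)-\ell(\bar\theta)|\le\lambda r.\tag{11}
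$$

**Proof.** Let $\|b\|_1=r$ and $c=r/(\xi+1)$. If $\|b_S\|_1\ge c$, then compatibility and the condition on $r$ give
$$
\|b_S\|_1\le c+\frac{\|b_S\|_1^2}{4c}\le c+\frac{|S|Q(b)}{4c\nu^2}\le c+\frac{\kappa Q(b)}{2\lambda}.
$$
The resulting bound on $\|b_S\|_1$ is trivial if $\|b_S\|_1<c$. Moving from $\bar\theta$ to $\bar\theta+b$ therefore changes the penalty by at least
$$
\lambda(r-2\|b_S\|_1)\ge\frac{\xi-1}{\xi+1}\lambda r-\kappa Q(b).
$$
Adding (10), we see that the penalized loss strictly exceeds its value at $\bar\theta$ on the sphere $\|b\|_1=r$. By convexity it does so outside the sphere too. Hence minimizers exist and all lie inside it. Finally, (10) and optimality give
$$
\kappa Q(\hat\theta-\bar\theta)-\lambda r\le\ell(\hat\theta)-\ell(\bar\theta)\le\lambda\|\hat\theta-\bar\theta\|_1\le\lambda r.\qquad\square
$$

### 4.3 Proof of Theorem 1

Put $s_0=|S_{\bar\gamma}|$, $s_1=s_0+|S_{\bar\beta}|$ and $s_2=s_1+|S_{\bar\alpha}|$. We work on the event of Lemma 1 for the nonrandom radius
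$$
r_1=\frac{\lambda_0}{\kappa_1}\Big\{\frac{M_{01}s_0}{\eta_1}+\frac{(\xi_1+1)A_1|S_{\bar\beta}|}{\nu_1^2}\Big\}.
$$
Since $A_{11}=\eta_1+2A_1/(\xi_1+1)$ exceeds both $\eta_1$ and $A_1/(\xi_1+1)$, Assumption 2(iv) implies $r_1\le\zeta_1$.

If $Q_f$ is $(S,\nu,\xi)$-compatible and $\|b\|_1\le(\xi+1)\|b_S\|_1$, then (7) gives
$$
|S|\,\|f^\top b\|_w^2\ge\{\nu^2-(\xi+1)^2C_{02}|S|\lambda_0\}\|b_S\|_1^2 .\tag{12}
$$
Thus the sample form $\|f^\top b\|_w^2$ is $(S_{\bar\gamma},\nu_0/\sqrt2,\xi_0)$-compatible by (2), and $(S_{\bar\alpha},\nu_2\sqrt{1-\varrho_2},\xi_2)$-compatible by Assumption 3(iii).

We apply Lemma 2 to $\ell_j$ with $\lambda=A_j\lambda_0$, for $j=0,1,2$. By (3), the tolerance $\lambda r(\xi-1)/(\xi+1)$ in (10) equals, respectively,
$$
(C_{01}+\eta_0)\lambda_0r,\qquad(C_{11}+M_{02}+\eta_1)\lambda_0r,\qquad(C_{21}+\eta_2)\lambda_0r .
$$

**Propensity score.** Let $r_0=3(\xi_0+1)A_0s_0\lambda_0/\nu_0^2$, so that $C_0r_0\le1$ by (2). For $|x|\le1$ we have $e^{-x}-1+x\ge x^2/2-x^3/6\ge x^2/3$. Hence, for $\|b\|_1\le r_0$, (6) gives
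$$
\begin{aligned}
\ell_0(\bar\gamma+b)-\ell_0(\bar\gamma)&=\tilde E\{w(e^{-f^\top b}-1+f^\top b)\}+\tilde E\{(1-T-w)f^\top b\}\\
&\ge\tfrac13\|f^\top b\|_w^2-C_{01}\lambda_0r_0 .
\end{aligned}
$$
Lemma 2 applies to the sample form with $\kappa=1/3$ and $r=r_0$. Writing $u=f^\top(\hat\gamma-\bar\gamma)$ and noting that $A_0>C_{01}>1$, we get
$$
\|\hat\gamma-\bar\gamma\|_1\le M_0s_0\lambda_0,\qquad\|u\|_w^2\le M_0s_0\lambda_0^2 .\tag{13}
$$

We record two consequences. The fitted weight is $we^{-u}$ and $|u|\le C_0M_0\varrho_0=\log K$, so
$$
K^{-1}\le e^{-u}\le K,\qquad|e^{-u}-1|\le K|u|,\qquad|e^{-u}-1+u|\le Ku^2.\tag{14}
$$
Also $Q_{Rf/D}\le Q_f$ by (5). Using (7) for $Rf/D$ and then for $f$ gives
$$
\|Ru\|_w^2\le D^2\big(\|u\|_w^2+2C_{02}\lambda_0\|\hat\gamma-\bar\gamma\|_1^2\big)\le N_0s_0\lambda_0^2,\tag{15}
$$
where $N_0=D^2M_0(1+2C_{02}M_0\varrho_0)$.

**Quantile regression.** Let $\|b\|_1\le r_1$. Since $|d_b|\le|h^\top b|$, the Cauchy–Schwarz inequality with (14), (13) and (7) gives
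$$
\begin{aligned}
|\tilde E\{w(e^{-u}-1)d_b\}|&\le K\|u\|_w\|h^\top b\|_w\\
&\le(M_{01}s_0)^{1/2}\lambda_0\{Q_h(b)^{1/2}+(C_{12}\lambda_0)^{1/2}r_1\}\\
&\le\frac{\kappa_1}2Q_h(b)+\frac{M_{01}s_0\lambda_0^2}{2\kappa_1}+M_{02}\lambda_0r_1 .
\end{aligned}
$$
The middle term is less than $\eta_1\lambda_0r_1$ by the choice of $r_1$. Moreover, $\tilde E(wd_b)\ge\kappa_1Q_h(b)-C_{11}\lambda_0r_1$ by (8) and Assumption 2(ii). Therefore
$$
\ell_1(\bar\beta+b)-\ell_1(\bar\beta)=\tilde E(we^{-u}d_b)>\frac{\kappa_1}2Q_h(b)-(C_{11}+M_{02}+\eta_1)\lambda_0r_1 .
$$
Lemma 2 applies with $Q=Q_h$, $\kappa=\kappa_1/2$ and $r=r_1$. Together with (7), it gives $\|h^\top(\hat\beta-\bar\beta)\|_w^2\le(4A_1/\kappa_1+C_{12}\zeta_1)\lambda_0r_1$. This and the other two bounds in (11) yield
$$
\max\big\{\lambda_0\|\hat\beta-\bar\beta\|_1,\ \|h^\top(\hat\beta-\bar\beta)\|_w^2,\ |\ell_1(\hat\beta)-\ell_1(\bar\beta)|\big\}\le M_1s_1\lambda_0^2,\tag{16}
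$$
where $M_1$ is determined by $(A_1,C_1,\kappa_1,\zeta_1,\nu_1,\xi_1,M_0,B_0,C_0,\varrho_0)$.

**Mean regression.** Write $\hat d=d_{\hat\beta-\bar\beta}$, so that $Z(\hat\beta)-f^\top\bar\alpha=R+L\hat d$. Collect the errors in the weight and the response in the variable
$$
\delta=e^{-u}(R+L\hat d)-R=(e^{-u}-1)R+Le^{-u}\hat d .
$$
By (14)–(16), $\|\delta\|_w^2\le N_1s_1\lambda_0^2$ with $N_1=2K^2(N_0+L^2M_1)$. Let
$$
r_2=2K\lambda_0\Big\{\frac{N_1s_1}{\eta_2}+\frac{(\xi_2+1)A_2|S_{\bar\alpha}|}{(1-\varrho_2)\nu_2^2}\Big\}.
$$
For $\|b\|_1\le r_2$, expand the square and use (14), (6) and $\delta x\le x^2/(4K)+K\delta^2$:
$$
\begin{aligned}
\ell_2(\bar\alpha+b)-\ell_2(\bar\alpha)&=\tfrac12\tilde E\{we^{-u}(f^\top b)^2\}-\tilde E(w\delta f^\top b)-\tilde E(wRf^\top b)\\
&\ge\frac1{4K}\|f^\top b\|_w^2-K\|\delta\|_w^2-C_{21}\lambda_0r_2 .
\end{aligned}
$$
Here $K\|\delta\|_w^2<\eta_2\lambda_0r_2$ by the choice of $r_2$. So Lemma 2 applies to the sample form with $\kappa=1/(4K)$ and $r=r_2$. With $v=f^\top(\hat\alpha-\bar\alpha)$, it gives
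$$
\max\big\{\lambda_0\|\hat\alpha-\bar\alpha\|_1,\ \|v\|_w^2\big\}\le M_2s_2\lambda_0^2,\tag{17}
$$
where $M_2$ is determined by $\Lambda$ and $(A_2,D_0,D_1,\nu_2,\xi_2,\varrho_2,M_1,M_0,B_0,C_0,\varrho_0)$.

**Expansion.** By (1), the difference inside the absolute value in (4) is
$$
\begin{aligned}
\Delta&=\tilde E\{(1-T)v+we^{-u}(R+L\hat d-v)-wR\}\\
&=\tilde E\{(1-T-w)v\}-\tilde E(wRu)+L\{\ell_1(\hat\beta)-\ell_1(\bar\beta)\}\\
&\qquad+\tilde E\big[w\{(e^{-u}-1+u)R-(e^{-u}-1)v\}\big].
\end{aligned}
$$
By (6), the first two terms are at most $C_{01}\lambda_0\|\hat\alpha-\bar\alpha\|_1$ and $C_{21}\lambda_0\|\hat\gamma-\bar\gamma\|_1$ in absolute value. The third is bounded in (16). By (14) and the Cauchy–Schwarz inequality, the absolute value of the fourth is at most
$$
K\|u\|_w(\|Ru\|_w+\|v\|_w)\le K^2\|u\|_w^2+\|Ru\|_w^2+\|v\|_w^2 .
$$
Substituting (13) and (15)–(17), we obtain
$$
|\Delta|\le\big\{(C_{21}M_0+M_{01}+N_0)s_0+LM_1s_1+(C_{01}+1)M_2s_2\big\}\lambda_0^2 .
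$$
This is (4) with
$$
M_{33}=(C_{01}+1)M_2,\qquad M_{32}=M_{33}+LM_1,\qquad M_{31}=M_{32}+C_{21}M_0+M_{01}+N_0 .\qquad\square
$$

## References

Belloni, A. and Chernozhukov, V. (2011) $\ell_1$-penalized quantile regression in high-dimensional sparse models, *Annals of Statistics*, 39, 82–130.

Bradic, J., Ji, W., and Zhang, Y. (2021) High-dimensional inference for dynamic treatment effects, arXiv:2110.04924.

Bühlmann, P. and van de Geer, S. (2011) *Statistics for High-Dimensional Data: Methods, Theory and Applications*, Springer.

Chetverikov, D. and Sørensen, J.R.-V. (2021) Selecting penalty parameters of high-dimensional M-estimators using bootstrapping after cross-validation, arXiv:2104.04716.

Dorn, J. and Guo, K. (2023) Sharp sensitivity analysis for inverse propensity weighting via quantile balancing, *Journal of the American Statistical Association*, 118, 2645–2657.

Dorn, J., Guo, K., and Kallus, N. (2021) Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding, arXiv:2112.11449.

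Ghosh, S. and Tan, Z. (2022) Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data, *Bernoulli*, 28, 1675–1703.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 13–30.

Lecué, G. and Mendelson, S. (2018) Regularization and the small-ball method I: Sparse recovery, *Annals of Statistics*, 46, 611–641.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer.

Negahban, S.N., Ravikumar, P., Wainwright, M.J., and Yu, B. (2012) A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statistical Science*, 27, 538–557.

Smucler, E., Rotnitzky, A., and Robins, J.M. (2019) A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts, arXiv:1904.03737.

Tan, Z. (2006) A distributional approach for causal inference using propensity scores, *Journal of the American Statistical Association*, 101, 1619–1637.

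Tan, Z. (2020a) Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data, *Biometrika*, 107, 137–158.

Tan, Z. (2020b) Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data, *Annals of Statistics*, 48, 811–837.

Tan, Z. (2022) Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation, arXiv:2209.11383. Published in *Journal of the Royal Statistical Society*, Ser. B (2024), 86, 1339–1363. Our numbering and comparisons refer to the preprint.

van de Geer, S. (2008) High-dimensional generalized linear models and the Lasso, *Annals of Statistics*, 36, 614–645.

van de Geer, S. and Bühlmann, P. (2009) On the conditions used to prove oracle results for the Lasso, *Electronic Journal of Statistics*, 3, 1360–1392.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*, Springer.
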